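\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\BDS}{\texttt{BDS}}
\newcommand{\be}{\mathbf{e}}

\title{Finite-Time Convergence of Bilevel Data Selection:\\
A Short Proof with One Test Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel data selection (\BDS) learns the weights of fine-tuning samples together with the model. For a one-layer softmax Transformer, Xiao, Xuan, Liu, Kompella and Chen bound the time that penalty-based gradient descent needs to bring the \BDS{} objective below $\epsilon$. Their proof uses fifteen lemmas. We give a self-contained proof with two short lemmas and one induction. The gradient is tested against a single matrix that maps each burn-in feature to its label, and the loss then decays exponentially in the distance travelled by the model. No Polyak--{\L}ojasiewicz inequality or singular-value perturbation is needed. The proof covers alternating and simultaneous updates and recovers the original constants. We also show that the initialization condition in the complete version of the original theorem can never hold. Our theorem does not need it: it gives a nontrivial guarantee from every nondegenerate burn-in point.
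\end{abstract}

\section{Introduction}

A student with a large pile of uneven exercises and one trusted exam must decide what to practice while practicing. Supervised fine-tuning (SFT) of a language model poses the same problem. Bilevel data selection (\BDS) addresses it by giving each training sample a weight and tuning the weights against a validation set \cite{seal}. In practice, one runs gradient descent on a penalty objective in the weights and the model together.

This objective is nonconvex, so standard theory only yields stationary points. Xiao et al.\ \cite[Theorem~2]{xiao} give a stronger guarantee for a one-layer softmax Transformer. If the token features are linearly independent at a burn-in step, then the objective falls below any level $\epsilon$ above a threshold $\epsilon_0$ within an explicit number of steps. This is the main convergence theorem of \cite{xiao}, and it is the result that we reprove.

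The original proof establishes a non-uniform Polyak--{\L}ojasiewicz (PL) inequality, whose constant depends on the output matrix and on the least singular value of a weighted feature matrix. It therefore has to follow three parameter blocks separately, bound their effect on that singular value, and solve a fixed-point condition for the size of a region that contains the trajectory.

In this paper, we use linear independence only once, to build a matrix $U$ that sends every burn-in feature to its label. While the features stay close to their burn-in values, $U$ is a descent direction for each token separately, \emph{whatever the sample weights are}. This bounds the gradient norm below by a multiple of the loss, so the loss decays exponentially in the length of the path. The path is therefore short for as long as the loss exceeds $\epsilon$, which keeps the features close.

\subsection{Related Work}

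\noindent\textbf{Bilevel data selection.}
The penalty method is analyzed in \cite{penalty} and applied to data selection in \cite{seal}. Global guarantees for linear models appear in \cite{pilot}. The closest work is \cite{xiao}, and we know of no other proof of its theorem. We keep its model, its feature matrix, its stepsize formula, and its plan of confining the iterates near the burn-in point.

\medskip\noindent\textbf{Margin and path-length arguments.}
Both of our tools are known. Testing updates against a fixed separator goes back to the perceptron analysis of Novikoff \cite{novikoff}. Ji and Telgarsky \cite{ji} apply it to networks whose features drift, and Frei and Gu \cite{frei} describe it as a general way to bound gradient norms. Taheri and Thrampoulidis \cite{taheri} use it to prove $\|\nabla F\|\ge mF$ for two-layer networks with exponential loss. Bounding path length by loss decrease is due to {\L}ojasiewicz \cite{loj}; see \cite{oymak,chatterjee} for overparameterized models. What we add is their use when the sample weights are trained as well.

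\medskip\noindent\textbf{Training of attention models.}
Deora et al.\ \cite{deora} derive gradient and Hessian bounds for softmax attention, similar to those in our descent lemma. Recent convergence analyses of attention models include \cite{arda,goel}. These works do not train a data selector.

\subsection{Our contributions}

\begin{enumerate}[label=\textbf{C\arabic*)}]
\item We prove the hitting-time bound of \cite[Theorem~2]{xiao} from nondegeneracy alone, with explicit constants and a threshold strictly below the burn-in loss; see Theorem~\ref{thm:main}. The whole proof is Appendix~\ref{app:main}, and it uses only calculus and linear algebra.
\item We recover the constants of the complete version in \cite[Appendix~B.3]{xiao} under a weaker initialization condition; see Corollary~\ref{cor:constants}. The original condition is never satisfied (Proposition~\ref{prop:empty}), while the weaker one can be.
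\item We show that the threshold can be arbitrarily small but cannot be removed; see Proposition~\ref{prop:examples}.
\end{enumerate}

\section{Preliminaries}

\noindent\textbf{Notations.}
We write $\sigma$ for the softmax map, $\be_y$ for the $y$-th basis vector, and $\log_+x=\max\{\log x,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_2$ is the operator norm.

\medskip\noindent\textbf{One-layer softmax Transformer.}
There are $N$ training and $N'$ validation responses, each with $D$ tokens from a vocabulary of size $V\ge2$. Index all these tokens by $t=1,\dots,n$, where $n=(N+N')D$. Token $t$ has a label $y_t$ and a matrix $X_t$ of prefix embeddings with last column $x_t$. The parameter is $\theta=(W,K)$, called $(W_{ov},W_{kq})$ in \cite{xiao}. The feature and the loss of token $t$ are
\[
h_t(K)=X_t\,\sigma(X_t^\top Kx_t),\qquad
\ell_t(\theta)=-\log\big[\sigma(Wh_t(K))\big]_{y_t}.
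\]
Let $B=\max_t\|X_t\|_2$ and $Q=\max_t\|x_t\|$, called $B_X$ and $B_{-1}$ in \cite{xiao}.

\medskip\noindent\textbf{Offline \BDS.}
Fix a penalty $\gamma>0$. Given a selector $\omega\in\mathbb R^N$, a validation token has weight $a_t(\omega)=1/(N'D)$, and a token of training sample $i$ has weight $a_t(\omega)=\gamma\sigma_i(\omega)/(ND)$. The penalty objective $\mathcal L_\gamma$ of \cite{xiao} is\footnote{Sequence losses are averaged over tokens, as in \cite[Appendix~B.3]{xiao}. For summed losses, apply our results with $(D\eta,\epsilon/D)$ in place of $(\eta,\epsilon)$.}
\[
F(\omega,\theta)=\sum_t a_t(\omega)\,\ell_t(\theta),
\qquad\text{and}\qquad \sum_t a_t(\omega)=c:=1+\frac{\gamma}{N}\quad\text{for all }\omega .
\]
With stepsize $\eta>0$, the updates are
\begin{equation}\label{eq:updates}
\theta^{k+1}=\theta^k-\eta\nabla_\theta F(\omega^k,\theta^k),\qquad
\omega^{k+1}=\omega^k-\eta\nabla_\omega F(\omega^k,\vartheta^k).
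\end{equation}
The main text of \cite{xiao} uses the alternating scheme $\vartheta^k=\theta^{k+1}$, and its appendix uses the simultaneous scheme $\vartheta^k=\theta^k$. We treat both.

\medskip\noindent\textbf{Burn-in point.}
We count steps from the burn-in index $k_0$, so $(\omega^0,\theta^0)$ is the state at that index. Nothing is assumed about how it was reached. Put $F_k=F(\omega^k,\theta^k)$ and $\tau_\epsilon=\inf\{k\ge0:F_k\le\epsilon\}$, which is $\tau_\epsilon(k_0)-k_0$ in \cite{xiao}. The representation matrix $H$ has the $n$ columns $\sqrt{a_t(\omega^0)}\,h_t(K^0)$. It is \emph{nondegenerate} if it has full column rank. Define
\[
s=\frac{\sigma_{\min}(H)}{\sqrt c},\qquad R=\|W^0\|_2,\qquad a_*=\min_t a_t(\omega^0).
\]
Finally, we use the smoothness function of \cite{xiao}, which is increasing in $\rho\ge0$:
\begin{equation}\label{eq:L}
L(\rho)=4cB^2(1+Q)\kappa^2+\frac{3\gamma}{\sqrt N}\big(\log V+B\rho+B\kappa\big),
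\qquad \kappa=1+BQ\rho .
\end{equation}

\section{Finite-time convergence of offline \BDS}

In this section, we state the convergence theorem, compare its constants with those of \cite{xiao}, and examine the size of its threshold.

\subsection{The hitting-time bound}

\begin{theorem}[Finite-time convergence]\label{thm:main}
Let $\gamma>0$ and let $H$ be nondegenerate. Choose any $S>0$ with $B^2QS\le\sqrt2$, and set
\[
m=\frac{s}{2\,(1+e^{2S}F_0/a_*)},\qquad
\epsilon_0=F_0\,e^{-m^2S/2},\qquad
\mu_\epsilon=\frac{m^2\epsilon}{2}.
\]
Then for every $\epsilon\ge\epsilon_0$ and every stepsize $\eta\le1/L(R+mS)$, both schemes in \eqref{eq:updates} satisfy
\begin{equation}\label{eq:hit}
\tau_\epsilon\le\left\lceil\frac{1}{\eta\mu_\epsilon}\log_+\frac{F_0}{\epsilon}\right\rceil<\infty .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. This gives \cite[Theorem~2]{xiao} with $L_\epsilon=L(R+mS)$. The separability and vocabulary-size assumptions made there are not needed in addition to nondegeneracy. Since $\gamma$ is arbitrary, we may take $\gamma=\mathcal O(\epsilon^{-1/2})$. As in \cite{xiao}, the constants are then evaluated at that $\gamma$. Because $\epsilon_0<F_0\le(1+\gamma/N)\max_t\ell_t(\theta^0)$, the requirement $\epsilon\ge\epsilon_0$ holds for all $\epsilon$ above a finite threshold determined by the burn-in point.

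\medskip\noindent\textbf{Interpretation.}
At step $\tau_\epsilon$, the validation loss is at most $\epsilon$ and the weighted training loss is at most $\epsilon/\gamma$. Both losses are nonnegative, so both levels of \BDS{} are solved to these accuracies.

\subsection{Recovering the original constants}

The complete version of the theorem in \cite[Appendix~B.3]{xiao} specifies its constants as follows. Let $S_H$ be the positive root of
\begin{equation}\label{eq:SH}
\tfrac12B^5Q^2S^2+\big(\tfrac1{\sqrt2}B^4Q^2R+B\big)S=s .
\end{equation}
For $S\in(0,S_H]$, put $b=\sqrt2BR+2B^2S$ and $A=\log(1+(V-1)e^{-b})$, and let
\[
\hat\mu=\frac{cs^2e^{-b}}{8V},\qquad
\hat L=L(R+\sqrt2BS),\qquad
\hat\epsilon_0=\max\big\{2A,\ (2A/N)^{2/3}\big\}.
\]
The initialization condition of \cite{xiao} says that some $S\in(0,S_H]$ satisfies
\begin{equation}\label{eq:init}
F_0\le\hat\mu S .
\end{equation}
For the largest such $S$, the claim there is the hitting-time bound with rate $\hat\mu$, when $\gamma=\epsilon^{-1/2}$, $\epsilon>\hat\epsilon_0$ and $\eta=1/\hat L$. The next result contains this claim.

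\begin{corollary}[Original constants under a weaker condition]\label{cor:constants}
Let $H$ be nondegenerate, $S\in(0,S_H]$, $\gamma=\epsilon^{-1/2}$ and $\epsilon>\hat\epsilon_0$. Then \eqref{eq:init} implies
\begin{equation}\label{eq:weak}
F_0\le\min\left\{\frac{a_*}{32e},\ \frac{s^2S\epsilon}{10}\right\}.
\end{equation}
Under \eqref{eq:weak}, the bound \eqref{eq:hit} holds with $\hat\mu$ in place of $\mu_\epsilon$, for every $\eta\le1/\hat L$.
\end{corollary}

The proof in Appendix~\ref{app:constants} only compares constants. The passage to \eqref{eq:weak} matters for the following reason.

\begin{prop}[The original condition is empty]\label{prop:empty}
No burn-in point satisfies \eqref{eq:init}.
\end{prop}

Thus the complete version in \cite{xiao} is true, but vacuously so. The cause is visible in its proof, which shows that the loss tends to zero while $W$ stays bounded. Cross-entropy does not allow this. Neither Theorem~\ref{thm:main} nor Corollary~\ref{cor:constants} uses Proposition~\ref{prop:empty}.

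\subsection{The size of the threshold}

\begin{prop}[The threshold can be small, but is necessary]\label{prop:examples}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For any $N,N',\gamma$ and any prescribed $F_0>0$, there are instances in which $\epsilon_0$ is arbitrarily small. For every sufficiently small $\epsilon$, there are instances with $F_0>\epsilon$ that satisfy the hypotheses of Corollary~\ref{cor:constants} and \eqref{eq:weak}.
\item For any $\gamma$, there are nondegenerate instances with $B=\sqrt2$, $Q=1$, $s\to0$ and $F_0=c\log2+\mathcal O(s^2)$ such that the following holds. If $\epsilon<c\log2$, then no $\mu_\epsilon>0$ and $L<\infty$ make \eqref{eq:hit} true for all $\eta\le1/L$.
\end{enumerate}
\end{prop}

Both propositions are proved in Appendix~\ref{app:rest}. In case (ii), Theorem~\ref{thm:main} with a fixed $S$ gives $F_0-\epsilon_0=\Theta(s^2)$. Its dependence on $s$ is therefore of the right order.

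\section{Conclusions and limitations}

We have derived the finite-time guarantee for offline \BDS{} from a descent lemma, one test matrix, and an induction on path length. The argument yields the original constants and removes an initialization condition that cannot be met.

\medskip\noindent\textbf{Limitations.}
As in \cite{xiao}, the gradients are exact, and nondegeneracy requires an embedding dimension of at least $n$. For poorly conditioned features, $\epsilon_0$ is close to $F_0$, and Proposition~\ref{prop:examples}(ii) shows that this is unavoidable without further assumptions. We do not revisit the other theorems of \cite{xiao}, whose proofs are already short.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Softmax along a line}

Let $p=\sigma(u+rv)$, with primes denoting derivatives in $r$. Let $\bar v$ and $\nu$ be the mean and variance of the entries of $v$ under $p$. Then
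\[
p_j'=p_j(v_j-\bar v),\qquad p_j''=p_j\big((v_j-\bar v)^2-\nu\big),\qquad
\nu\le\tfrac14(\max_j v_j-\min_j v_j)^2\le\tfrac12\|v\|^2 .
\]
The Jacobian of $\sigma$ is symmetric with quadratic form $\nu$, so its operator norm is at most $\frac12$. Hence
\begin{equation}\label{eq:softmax}
\|p'\|\le\tfrac12\|v\|,\qquad
\|p'\|_1\le\sqrt\nu\le\tfrac1{\sqrt2}\|v\|,\qquad
\|p''\|_1\le2\nu\le\|v\|^2 .
\end{equation}
If $K$ moves along a line with speed at most $1$, then $X_t^\top Kx_t$ moves along a line with speed at most $BQ$. Therefore
\begin{equation}\label{eq:feature}
\|h_t\|\le B,\qquad \|h_t'\|\le\tfrac12B^2Q,\qquad \|h_t''\|\le B^3Q^2 .
\end{equation}
The cross-entropy $g(u)=\log\sum_j e^{u_j-u_y}$ has gradient $\sigma(u)-\be_y$, and its Hessian is the Jacobian of $\sigma$. Since $\sigma_y(u)=e^{-g}$ and $|u_j-u_y|\le\sqrt2\|u\|$,
\begin{equation}\label{eq:ce}
\|\nabla g\|\le\sqrt2\,(1-e^{-g}),\qquad
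\|\nabla^2g\|_2\le\tfrac12,\qquad
g\le\log V+\sqrt2\|u\| .
\end{equation}

\subsection{The effect of one step}

\begin{lemma}[One step]\label{lem:step}
If $\|W^k\|_2\le\rho$ and $\eta\le1/L(\rho)$, then both schemes satisfy
\[
F_{k+1}\le F_k-\tfrac\eta2\|\nabla_\theta F(\omega^k,\theta^k)\|^2
\qquad\text{and}\qquad
a_t(\omega^{k+1})\ge e^{-2\eta F_k}a_t(\omega^k)\quad\text{for all }t.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the loss.}
By \eqref{eq:feature} and \eqref{eq:ce}, $\|\nabla_WF\|\le\sqrt2cB$. So the step moves $W$ by at most $\delta=1/(2B(1+Q))$, and it stays in the convex set $\{\|W\|_2\le\rho+\delta\}$. On this set, $B\|W\|_2\le B\rho+\frac12$ and $1+BQ\|W\|_2\le\frac32\kappa$, with $\kappa$ as in \eqref{eq:L}.

Differentiate along a unit-speed line in $(\omega,W,K)$, at a point of this set. By \eqref{eq:feature}, the logits $u_t=Wh_t$ satisfy
\[
\|u_t'\|=\|W'h_t+Wh_t'\|\le\tfrac32B\kappa,\qquad
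\|u_t''\|=\|2W'h_t'+Wh_t''\|\le\tfrac32B^2Q\kappa .
\]
Then \eqref{eq:ce} gives
\[
\ell_t\le3(\log V+B\rho),\qquad
|\ell_t'|\le\tfrac3{\sqrt2}B\kappa,\qquad
\ell_t''\le\tfrac12\|u_t'\|^2+\sqrt2\|u_t''\|\le4B^2(1+Q)\kappa^2 .
\]
By \eqref{eq:softmax}, $\sum_t|a_t'|\le\gamma/(\sqrt2N)$ and $\sum_t|a_t''|\le\gamma/N$. Consequently
\[
F''=\sum_t\big(a_t\ell_t''+2a_t'\ell_t'+a_t''\ell_t\big)\le L(\rho).
\]
By Taylor's formula, a gradient step in any block of variables lowers $F$ by at least $\eta/2$ times the squared norm of that block's gradient. Apply this once for the simultaneous scheme and twice for the alternating one. This proves the first claim, and also $F(\omega^k,\vartheta^k)\le F_k$.

\smallskip\noindent\textbf{Step 2: the weights.}
Let $f_i\ge0$ be the contribution of training sample $i$ to $F(\omega^k,\vartheta^k)$. Then $\partial_{\omega_i}F(\omega^k,\vartheta^k)=f_i-\sigma_i(\omega^k)\sum_jf_j$, which is a difference of two numbers in $[0,F_k]$. So each coordinate of $\omega$ moves by at most $\eta F_k$. The numerator and the denominator of $\sigma_i(\omega)$ each change by a factor of at most $e^{\eta F_k}$, which gives the second claim.
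\end{proof}

\subsection{The test matrix}

\begin{lemma}[The gradient dominates the loss]\label{lem:test}
If $B^2Q\|K-K^0\|\le s/\sqrt2$, then for all $\omega$ and $W$,
\[
\|\nabla_WF\|\ge\frac{sF}{2\,\big(1+F/\min_ta_t(\omega)\big)} .
\]
\end{lemma}

\begin{proof}
Let $E$ have the columns $\sqrt{a_t(\omega^0)}\,\be_{y_t}$, and put $U=EH^+$, where $H^+$ is the pseudoinverse. Then $UH=E$ and $\|E\|=\sqrt c$, so
\[
Uh_t(K^0)=\be_{y_t}\quad\text{for all }t,\qquad \|U\|\le1/s .
\]
By \eqref{eq:feature} and the hypothesis, $\|Uh_t(K)-\be_{y_t}\|\le B^2Q\|K-K^0\|/(2s)\le1/(2\sqrt2)$. Write $p_t=\sigma(Wh_t(K))$ and $q_t=1-e^{-\ell_t}$. Then $\langle\be_{y_t}-p_t,\be_{y_t}\rangle=q_t$, and $\|\be_{y_t}-p_t\|\le\sqrt2q_t$ by \eqref{eq:ce}. Thus
\[
-\langle\nabla_W\ell_t,U\rangle=\langle\be_{y_t}-p_t,\,Uh_t(K)\rangle
\ge q_t-\frac{\sqrt2\,q_t}{2\sqrt2}=\frac{q_t}{2}\ge\frac{\ell_t}{2(1+\ell_t)},
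\]
where the last step is $e^{\ell_t}\ge1+\ell_t$. In the denominator, use $\ell_t\le F/\min_ja_j(\omega)$. Now multiply by $a_t(\omega)$, sum over $t$, and apply the Cauchy--Schwarz inequality with $\|U\|\le1/s$.
\end{proof}

\subsection{Induction on the path length}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_k=\frac1m\sum_{j<k}\|\theta^{j+1}-\theta^j\|$ be the rescaled path length. We claim that for all $k\le\tau_\epsilon$,
\begin{equation}\label{eq:invariant}
F_k\le F_0\,e^{-m^2T_k/2},\qquad
\min_ta_t(\omega^k)\ge a_*e^{-2T_k},\qquad
T_k\ge k\eta\epsilon .
\end{equation}
This is clear for $k=0$. Suppose it holds for some $k<\tau_\epsilon$. Since $F_k>\epsilon\ge F_0e^{-m^2S/2}$, the first inequality forces $T_k<S$. Hence $\|\theta^k-\theta^0\|\le mS$, and so
\[
\|W^k\|_2\le R+mS,\qquad B^2Q\|K^k-K^0\|\le\sqrt2\,m\le s/\sqrt2 .
\]
Both lemmas therefore apply. Let $G=\|\nabla_\theta F(\omega^k,\theta^k)\|$. Since $F_k/\min_ta_t(\omega^k)\le e^{2S}F_0/a_*$, Lemma~\ref{lem:test} gives $G\ge mF_k$. The increment $\Delta=T_{k+1}-T_k=\eta G/m$ thus satisfies $\Delta\ge\eta F_k\ge\eta\epsilon$. By Lemma~\ref{lem:step},
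\[
F_{k+1}\le F_k-\tfrac12m\Delta G\le F_k\big(1-\tfrac12m^2\Delta\big)\le F_ke^{-m^2\Delta/2},
\qquad
a_t(\omega^{k+1})\ge e^{-2\Delta}a_t(\omega^k).
\]
This proves \eqref{eq:invariant} for $k+1$.

Finally, for every $k<\tau_\epsilon$, \eqref{eq:invariant} gives $\epsilon<F_k\le F_0e^{-k\eta\mu_\epsilon}$. So $k<\frac1{\eta\mu_\epsilon}\log\frac{F_0}{\epsilon}$, and \eqref{eq:hit} follows.
\end{proof}

\section{Proof of Corollary~\ref{cor:constants}}\label{app:constants}

The least singular value of $H$ is at most the norm of any column. Hence $cs^2\le a_*B^2$, and in particular $s\le B$. Using $V\ge2$ and $\max_{x>0}xe^{-x}=1/e$, we get
\begin{equation}\label{eq:muS}
\hat\mu S\le\frac{a_*}{16}\,B^2S\,e^{-2B^2S}\,e^{-\sqrt2BR}\le\frac{a_*}{32e}\,e^{-\sqrt2BR}.
\end{equation}
By concavity, $\log(1+x)\ge x\log2$ on $[0,1]$. So $\epsilon>\hat\epsilon_0$ gives $\epsilon>A+A/(N\sqrt\epsilon)=cA\ge ce^{-b}\log2$, and therefore
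\begin{equation}\label{eq:muhat}
\hat\mu\le\frac{s^2\epsilon}{16\log2}\le\frac{s^2\epsilon}{10}.
\end{equation}
Together, \eqref{eq:muS} and \eqref{eq:muhat} show that \eqref{eq:init} implies \eqref{eq:weak}.

Now assume \eqref{eq:weak}. Since $S\le S_H$ and $s\le B$, \eqref{eq:SH} gives $B^2QS\le\sqrt2$ and $S\le1$. So Theorem~\ref{thm:main} applies with this $S$. Moreover $e^{2S}F_0/a_*\le e/32<0.1$, whence $m\ge s/2.2$ and $m^2/2\ge s^2/10$. It follows that
\[
\mu_\epsilon\ge\hat\mu,\qquad
\log\frac{F_0}{\epsilon}\le\frac{F_0}{\epsilon}\le\frac{m^2S}{2},\qquad
L(R+mS)\le\hat L,
\]
by \eqref{eq:muhat}, by \eqref{eq:weak}, and by $m\le B$, respectively. The middle inequality says that $\epsilon\ge\epsilon_0$, so Theorem~\ref{thm:main} gives the claim. \qed

\section{Proofs of the propositions}\label{app:rest}

The results of this section are not used in the proofs above.

\subsection{Proof of Proposition~\ref{prop:empty}}

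At the burn-in point, any two logits of a token differ by at most $\sqrt2BR$. So every token has $\ell_t\ge\log(1+e^{-\sqrt2BR})\ge e^{-\sqrt2BR}\log2$. Hence $F_0\ge ce^{-\sqrt2BR}\log2$. Since $a_*\le c$, this exceeds the upper bound \eqref{eq:muS} on $\hat\mu S$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

\noindent\textbf{Part (i).}
Take $D=1$, $V=n$, $y_t=t$ and $X_t=[\beta\be_t,\ \beta^{-2}\be_t]$. Start from $\omega^0=0$, $K^0=0$ and $W^0=(\lambda/\zeta)I$, where $\zeta=(\beta+\beta^{-2})/2$. Then $h_t(K^0)=\zeta\be_t$ and $s=\zeta\sqrt{a_*/c}$. The loss $F_0=c\log(1+(V-1)e^{-\lambda})$ does not depend on $\beta$, and it takes every positive value as $\lambda$ ranges over $\mathbb R$.

Fix $\gamma$ and $\lambda$, and let $\beta\to\infty$. Then $B^2Q\to1$ and $s\to\infty$. So $S=1$ is eventually allowed in Theorem~\ref{thm:main}, and $\epsilon_0\to0$. Also $R/B\to0$ and $s/B\to\frac12\sqrt{a_*/c}$, so dividing \eqref{eq:SH} by $B$ shows that $S_H$ has a positive limit. With $S=S_H$, we get $s^2S\to\infty$ and $\hat\epsilon_0\to0$.

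For small $\epsilon$ and $\gamma=\epsilon^{-1/2}$, we have $a_*=1/N'$. Choose $\lambda$ so that $F_0=a_*/(32e)>\epsilon$. Then $\epsilon>\hat\epsilon_0$ and \eqref{eq:weak} both hold for large $\beta$.

\medskip\noindent\textbf{Part (ii).}
Take $N=N'=D=1$, $V=2$, $y_t=t$ and $X_t=[-\be_t,\ \be_t]$. The weights $a_t$ are now constant, so both schemes are gradient descent in $\theta$. Put $z_t=K_{tt}$ and $w_t=W_{tt}-W_{3-t,t}$. Then $h_t=\tanh(z_t)\,\be_t$ and $\ell_t=\log(1+e^{-w_t\tanh z_t})$.

The gradient flow exists for all time, because its length up to time $T$ is at most $\sqrt{TF_0}$. With $q_t=1-e^{-\ell_t}$, it satisfies
\[
\dot w_t=2a_tq_t\tanh z_t,\qquad \dot z_t=\frac{a_tq_tw_t}{\cosh^2z_t}.
\]
So $v_t=w_t+\sqrt2\sinh z_t$ solves the linear equation $\dot v_t=\sqrt2\,a_tq_tv_t/\cosh z_t$. Start from $z_1=z_2=z>0$ and $v_1=v_2=0$. Then $v_t$ stays zero, so $w_t\tanh z_t\le0$ and $F\ge c\log2$ along the whole flow. At the starting point, $s=\sqrt{a_*/c}\,\tanh z>0$, and $F_0=c\log2+\mathcal O(s^2)$ as $z\to0$.

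As $\eta\to0$, gradient descent converges to the flow uniformly on bounded time intervals. For $\epsilon<c\log2$, this gives $\eta\tau_\epsilon\to\infty$, whereas \eqref{eq:hit} would keep $\eta\tau_\epsilon$ bounded. \qed

\end{document}
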